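# A Short Proof that Batching Improves on Sequential Offers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashlagi, Kang, Koren and Monachou study how to offer an object of unknown quality to a queue of privately informed agents. Their main theorem says that an incentive-compatible batching mechanism beats sequential offers exactly when the prior is below the signal precision. This note proves the theorem in about a page. We make sequential offers until herding would begin, and then make one last offer to the smallest batch in which an agent with a good signal strictly wants the object. Adding two voters multiplies the odds of a correct majority by less than two good signals would, so this batch votes truthfully. Its members gain and nobody else is affected. The proof uses no binomial sums and no case analysis of the priors below the signal precision.

## 1 Introduction

A donated organ that is declined at the top of a waiting list looks worse to every patient further down. After a few refusals, even a patient with favorable information may rationally decline, and a usable organ is lost. Ashlagi, Kang, Koren and Monachou [1] propose offering the object to batches of agents instead. If a majority of a batch wants the object, it goes by lottery to one of those who asked for it. Their Theorem 1 determines when such a mechanism can elicit signals truthfully and improve on sequential offers.

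The proof in [1] has two laborious parts. The first shows that the intervals of priors at which consecutive batch sizes are incentive-compatible overlap. It expands products of binomial sums and compares their terms in pairs (Lemma C.2 and Appendix C.4). The second computes the correctness of sequential offers and improves on it separately in four ranges of the prior (Appendices B and C.3).

We replace the first part by a symmetry. Two extra votes can overturn a majority only by a margin of one, and a margin of one carries the evidence of a single signal. We avoid the second part by choosing a different mechanism. Ours agrees with sequential offering for as long as any agent benefits from it, so neither correctness has to be computed. The only outside result we use is the weak law of large numbers.

**Related literature.** The model and the theorem are from [1]. We know of no proof apart from the one given there and in its conference version. Our Lemma 2 is their incentive condition written in odds, with a shorter derivation. We also borrow two of their observations: correctness is equivalent to welfare, and one more truthful batch is better than discarding the object. They apply the latter to their greedy mechanism (Proposition 3(iii)), whereas we apply it to the sequential benchmark itself.

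The herding argument is that of Banerjee [2] and Bikhchandani, Hirshleifer and Welch [3]. Comparing $K$ voters with $K+2$ is the usual route to monotonicity in Condorcet's jury theorem; see Grossi [4, Theorem 1.4]. Here that comparison bounds the improvement from above. Austen-Smith and Banks [5] and Arieli, Koren and Smorodinsky [6] study strategic obstacles to aggregating signals in juries and in crowdfunding. More recently, Doval et al. [7] document social learning in lung allocation, and Sato and Shirakawa [8] characterize mechanisms that maximize the take-up of common-value goods.

## 2 Model

We recall the setting of [1].

**Object and agents.** One object has quality $\omega\in\{G,B\}$, with common prior $\mu=\mathbb P(\omega=G)\in(0,1)$. Agents wait in an arbitrarily long queue. Each privately sees a signal in $\{g,b\}$. Given $\omega$, the signals are independent, and each is *right* (it matches $\omega$) with probability $q\in(1/2,1)$. The recipient of the object gets utility $1$ if it is good and $-1$ if it is bad. Everyone else gets $0$.

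**Batching mechanisms.** A batching mechanism approaches consecutive disjoint batches of odd size, which may depend on the current public belief. The members of a batch see all earlier votes and simultaneously opt in or out. If a majority opts in, the object goes to one of those who opted in, chosen uniformly. Otherwise the mechanism either continues to the next batch or stops and discards the object. The *sequential offering mechanism* $V_{\rm seq}$ goes through the queue in batches of size one.

An agent is *truthful* if she opts in after $g$ and opts out after $b$. A batch is *incentive-compatible* (IC) if each member strictly prefers to be truthful when the other members are. A mechanism is IC if every batch it reaches is IC.

**Correctness.** The correctness $c(V)$ of a mechanism $V$ is the probability that it allocates a good object or discards a bad one. Let $A$ be the event that the object is allocated, and let $U_i(V)$ be agent $i$'s ex ante expected utility. Then
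$$
c(V)=\mathbb P(\omega=G,A)+(1-\mu)-\mathbb P(\omega=B,A)=1-\mu+\sum_i U_i(V). \tag{1}
$$

**Odds.** Put
$$
r=\frac q{1-q}>1,\qquad x_0=\frac{\mu}{1-\mu},
$$
so that $\mu<q$ if and only if $x_0<r$. Suppose that the public odds of $G$ against $B$ are $x$ when a batch is reached. By Bayes' rule, a member's own odds are $xr$ after $g$ and $x/r$ after $b$.

Let $w_\omega$ be her probability of receiving the object in state $\omega$ if she opts in. By conditional independence, $w_\omega$ does not depend on her signal. Opting out gives her $0$, since she is never approached again. Her expected utility from opting in has the sign of
$$
xr\,w_G-w_B\ \text{ after } g,\qquad\qquad (x/r)\,w_G-w_B\ \text{ after } b. \tag{2}
$$

**Discussion of the assumptions.** For $\mu\ne q$, our proof allows arbitrary tie-breaking, and it works whether IC is defined by strict or weak preferences. At $\mu=q$ we follow the proofs in [1] (Lemmas 2 and C.3), where IC is strict and indifferent agents opt in. Also as in [1], correctness for $\mu\ge q$ is evaluated at the equilibrium in which everyone opts in. Section 5 shows that the theorem is false without these conventions.

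## 3 Herding under Sequential Offers

We need only one fact about the benchmark: once the public odds fall to $1/r$, no agent gains anything from it. All proofs are in the appendices.

**Lemma 1.** *Suppose $\mu<q$. Let $t\in\{0,1,2\}$ be the least nonnegative integer such that $x_*:=x_0/r^t\le 1/r$. Under $V_{\rm seq}$, the first $t$ agents strictly prefer to be truthful, and if they all opt out the public odds are $x_*$. Every later agent has expected utility $0$.*

By (1), it therefore suffices to leave the first $t$ agents alone and give the later agents positive utility.

## 4 Truthful Batching Mechanisms

The following is Theorem 1 of [1], with some added detail.

**Theorem 1.**

1. *If $\mu<q$, some IC batching mechanism $V$, with at most three batches, satisfies $c(V)>c(V_{\rm seq})$.*
2. *If $\mu\ge q$, no batching mechanism is IC. In every batching mechanism $V$, it is an equilibrium for all members of the first batch to opt in regardless of their signals, and then $c(V)=c(V_{\rm seq})=\mu$. This is the only symmetric pure equilibrium of that batch in which anyone opts in.*

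Section 4.1 describes the incentives within one batch, and Section 4.2 constructs the mechanism.

### 4.1 Warm up: Incentives in One Batch

For odd $K$, let $P_K$ be the probability that a majority of $K$ signals are right, and put
$$
R_K=\frac{P_K}{1-P_K}.
$$
In particular, $R_1=r$.

**Lemma 2.** *Consider a batch of size $K$ at public odds $x$. If the other members are truthful, a member's expected utility from opting in has the sign of $xR_K-1$ after $g$, and the sign of $xR_K-r^2$ after $b$. Hence the batch is IC if and only if*
$$
1<xR_K<r^2 .
$$

The planner must thus place $xR_K$ in a window whose endpoints have ratio $r^2$. The next lemma shows that enlarging the batch by two cannot jump over this window.

**Lemma 3.** *For every odd $K$ we have $R_K\ge r$ and $R_{K+2}<r^2R_K$. Moreover, $R_K\to\infty$.*

### 4.2 Improving Correctness via One Last Batch

**Definition 1.** Suppose $\mu<q$, and take $t$ and $x_*$ from Lemma 1. Let $K_*$ be the least odd $K$ with $x_*R_K>1$, which exists by Lemma 3. The mechanism $V_*$ makes $t$ offers to single agents, then one offer to a batch of size $K_*$, and then stops.

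The last batch is large enough to attract an agent with a good signal. Because it is the smallest such batch, it does not attract an agent with a bad signal. Appendix B.3 deduces Theorem 1.

## 5 Discussion and Conclusion

The proof gives slightly more than a gain in correctness. Every agent is ex ante at least as well off under $V_*$ as under $V_{\rm seq}$, and the batch sizes can be announced in advance. We make no claim that $V_*$ is optimal.

We close by explaining why the conventions of Section 2 are needed. Neither remark is used in the proof.

**The boundary $\mu=q$.** The model section of [1] defines IC by weak inequalities and has indifferent agents decline, unlike its proof for $\mu=q$. Under that literal reading, the theorem is false at this one prior. The first agent is indifferent after $b$ and declines, so she is truthful. Our proof of part 1 then applies with $t=2$, and $\mu=q$ belongs to part 1 instead of part 2.

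**Other equilibria.** The equality of correctness in part 2 does not extend to all equilibria, even strict ones. Take $q=2/3$, $\mu=9/13>q$, and a single batch of three. Let agent 1 always opt in, and let agents 2 and 3 be truthful. An agent's own odds are $9/2$ after $g$ and $9/8$ after $b$. The ratio $w_G/w_B$ is $10/7$ for agent 1 and $7/8$ for the others. By (2), this is a strict equilibrium. Its correctness is $\frac9{13}\cdot\frac89+\frac4{13}\cdot\frac49=\frac{88}{117}>\mu$.

## Appendix A: Proof for Section 3

*Proof of Lemma 1.* Since $x_0<r$, we have $t\le2$. A lone agent has $w_G=w_B=1$. By (2), she strictly prefers to be truthful when $1/r<x<r$, and her refusal then divides the public odds by $r$. This covers the first $t$ agents.

When $x\le1/r$, opting in yields at most $0$ after $g$ and less than $0$ after $b$. So the agent's expected utility is $0$. She surely refuses after $b$, so her refusal cannot raise the public odds. The same argument therefore applies to every subsequent agent. ∎

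## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 2

If all $K$ members are truthful, the object is allocated with probability $P_K$ in state $G$ and $1-P_K$ in state $B$. A given member receives it with probability $q\,w_G$ and $(1-q)\,w_B$, respectively. By symmetry among the members,
$$
Kq\,w_G=P_K,\qquad K(1-q)\,w_B=1-P_K .
$$
Thus $w_G/w_B=R_K/r$. Substituting in (2) gives the claim. ∎

### B.2 Proof of Lemma 3

Record each signal as right or wrong. If the right signals in a string outnumber the wrong ones by $d$, then flipping every entry divides the string's probability by $r^d$. Flipping matches the strings with a right majority, for which $d\ge1$, with those with a wrong majority. Hence $R_K\ge r$. Since $q>1/2$, the weak law of large numbers gives $P_K\to1$, so $R_K\to\infty$.

Now draw $K+2$ signals, and compare the majority of the first $K$ with the majority of all $K+2$. Let $\alpha>0$ be the probability that both are right, $\beta>0$ the probability that both are wrong, and $\delta$ the probability that the majority changes from right to wrong.

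If two signals change the majority, the final margin is exactly one. Flipping therefore shows that the majority changes from wrong to right with probability $r\delta$. Since $r>1$,
$$
\frac{R_{K+2}}{R_K}=\frac{P_{K+2}}{P_K}\cdot\frac{1-P_K}{1-P_{K+2}}
=\frac{\alpha+r\delta}{\alpha+\delta}\cdot\frac{\beta+r\delta}{\beta+\delta}<r^2. \qquad ∎
$$

### B.3 Proof of Theorem 1

*Part 1.* Since $x_*R_1=x_*r\le1$, we have $K_*\ge3$. By Lemma 3 and the minimality of $K_*$,
$$
1<x_*R_{K_*}<r^2\,x_*R_{K_*-2}\le r^2 .
$$
So the last batch of $V_*$ is IC by Lemma 2. The earlier batches are IC by Lemma 1.

The first $t$ agents have the same utilities under $V_*$ and $V_{\rm seq}$. Under $V_{\rm seq}$, all other agents have expected utility $0$. Under $V_*$, the last batch is reached with positive probability, and its members expect positive utility after $g$ and zero after $b$. The agents behind them get $0$. By (1), $c(V_*)>c(V_{\rm seq})$.

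*Part 2.* Now $x_0\ge r$. If the first batch has size $K$, then $x_0R_K\ge r^2$ by Lemma 3. By Lemma 2, a member with signal $b$ opts in when the others are truthful, and she strictly prefers to do so if $\mu>q$. Hence no mechanism is IC.

If the other members always opt in, then $w_G=w_B=1/K$. Since $x_0/r\ge1$, (2) shows that a member opts in after either signal. So unanimous opting in is an equilibrium. It always allocates the object, and its correctness is $\mu$. When $K=1$ there are no other members, so this behavior is forced and $c(V_{\rm seq})=\mu$.

Finally, only two other symmetric pure profiles involve opting in. The truthful one has just been excluded. Opting in only after $b$ is excluded by (2): in that profile $w_G>0$, so a member willing to opt in after $b$ strictly prefers to opt in after $g$. ∎
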